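# Efficiency Bounds and the Limits of Adaptive Weighting for Nonstationary Arrays of Mixing Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a parameter from smooth, nondegenerate moment conditions that hold at every site of a nonstationary α-mixing random field on an irregular lattice. We first show that the variance of the infeasible, optimally weighted estimator is the semiparametric efficiency bound. This is proved for fields with moments of all orders and faster than polynomial mixing, on regions of polynomial diameter. We then determine when that variance can be attained. Suppose a root-$N$ consistent pilot estimator exists, and the optimal weights are known only to lie near the convex hull of $e^{O(H_n)}$ bounded patterns. Under a Rio-type mixing and tail condition, and for arbitrary sample regions, a geometric condition on $H_n$ is necessary and sufficient for attainment with every such collection. For bounded moment functions on a cube with $N$ sites and mixing rate $r^{-\tau}$, $\tau>d$, the condition is $H_n=o(N^{1-d/(2\tau)})$. When it fails, there is a location model in which no regular estimator improves on the sample mean.

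## 1 Introduction

Spatial data in economics are rarely homogeneous. Variances and correlations change from place to place, and the sites are unevenly spread. Jenish and Prucha (2009) gave a central limit theorem (CLT) and a uniform law of large numbers (ULLN) that allow for these features, and later extended their theory to near-epoch dependence (Jenish and Prucha, 2012). Their results deliver consistency and asymptotic normality of nonlinear estimators such as the spatial generalized method of moments (GMM) estimator of Conley (1999).

They do not say which estimator to use. With heterogeneous data, an estimator that treats all sites alike can be much less precise than one that weights them in the manner of generalized least squares (GLS). This leaves two questions. Can any regular estimator beat infeasible GLS? And since the GLS weights may differ at every site, while each site is observed once, how much heterogeneity can be learned from the sample?

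This paper answers both questions. Let $N$ be the number of sites and $J_n^{-1}$ the asymptotic variance of infeasible GLS.

(i) For rapidly mixing arrays with moments of all orders, on regions of polynomial diameter, $J_n^{-1}$ is the semiparametric bound. We construct least favorable arrays that are again rapidly mixing and that satisfy the moment condition exactly at every site (Theorem 3).

(ii) Suppose the optimal weights are near the convex hull of $e^{O(H_n)}$ known bounded patterns, which need not be smooth. Given a pilot estimator, we attain $J_n^{-1}$ under a *coverage condition* (Theorem 4). For bounded moment functions with mixing rate $a(\cdot)$, it asks for radii $m_n$ with $\sqrt N a(m_n)\to0$ such that any $H_n$ balls of radius $m_n$ hold a vanishing fraction of the sample.

(iii) For every sequence of sample regions, and every admissible mixing rate and tail bound, this condition is necessary. If it fails, there is a location model with at most $2^{H_n}$ patterns in which the sample mean is the best regular estimator, although GLS is better by any prescribed factor (Theorem 5).

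The radius $m_n$ appears as a technical device in the CLTs of Bolthausen (1982) and Jenish and Prucha (2009, (B.18)). By (ii) and (iii), it is also the spatial resolution at which unknown heterogeneity can be exploited. Its effect is of first order even when the covariances are summable.

Efficiency bounds for moment models go back to Chamberlain (1987) for independent data. Hansen (1982, 1985) established optimality within classes of GMM estimators. Carrasco and Florens (2014) treat Markov processes, and Greenwood and Wefelmeyer (1999) study efficiency for Gibbs fields. Müller (2011) uses tilting to obtain bounds over all models that satisfy a weak convergence assumption, without requiring them to be mixing. The closest result to (i) is the recent preprint arXiv:2612.30007, which obtains the GMM bound for stationary strongly mixing time series by conditioning and tilting the laws of blocks. Here the index set is multidimensional and irregular, the field is nonstationary, and the number of restrictions grows like $N$.

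Feasible efficient weighting is known under stationarity (Hannan, 1963), when the weights are a fixed function of covariates (Carroll, 1982; Robinson, 1987; Newey, 1990), and when the variance is a piecewise smooth function of rescaled time (Xu and Phillips, 2008). For spatial data, Lu, Wang and Wooldridge (2018) obtain partial gains from working covariances. We know of no earlier necessary and sufficient condition linking heterogeneity, dependence and the geometry of the sample.

Section 2 sets out the model. Section 3 gives a CLT and a ULLN suited to estimated weights. Section 4 contains the efficiency bound, and Section 5 the results on attaining it. Proofs are in the appendices.

## 2 Weak Dependence Concepts and the Model

Let $\rho$ be the maximum metric on $\mathbb R^d$; balls are closed. We write $|\cdot|$ for the Euclidean norm of a vector or matrix and for the cardinality of a set. Constants $C$ and $c$ are positive and do not depend on $n$ or on the sites.

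**Assumption 1.** The sample regions $D_n\subset\mathbb R^d$ are finite, distinct sites are at distance at least one, and $N=|D_n|\to\infty$.

At most $C(r+1)^{d-1}$ sites then lie at a distance in $[r,r+1)$ from any point (Jenish and Prucha, 2009, Lemma A.1).

The $n$-th row of the array is $(Z_{i,n})_{i\in D_n}$, with law $P_n$. Let $\mathcal F_n(U)$ be the σ-field generated by the observations in $U$, and let $\alpha(\mathcal A,\mathcal B)=\sup|P(A\cap B)-P(A)P(B)|$ over $A\in\mathcal A$, $B\in\mathcal B$.

**Definition 1.** (i) The mixing coefficients are
$$\bar\alpha_{k,\infty}(r)=\sup_n\sup\{\alpha(\mathcal F_n(U),\mathcal F_n(V)):U,V\subseteq D_n,\ |U|\le k,\ \rho(U,V)\ge r\}.$$
(ii) The *coverage* $\pi_n(K,m)$ is the largest fraction of $D_n$ contained in a union of $K$ balls of radius $m$ in $\mathbb R^d$.

Let $Q_X(u)=\inf\{x:P(X>x)\le u\}$. We use Rio's (1993) inequality in the form
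$$|\operatorname{Cov}(X,Y)|\le4\int_0^{\alpha(\sigma(X),\sigma(Y))}Q_{|X|}(u)Q_{|Y|}(u)\,du.\tag{1}$$

The model is given by known functions $q_i(\theta)=q_{i,n}(Z_{i,n},\theta)\in\mathbb R^l$, where $\theta$ lies in an open convex set $\Theta\subseteq\mathbb R^p$. Fixed regressors and known scale factors are absorbed in $q_{i,n}$. The true value $\theta_n$ may drift with $n$. Write $\dot q_i(\theta)$ for the Jacobian, and set
$$q_i=q_i(\theta_n),\qquad G_i=E\dot q_i(\theta_n),\qquad\Sigma_{ij}=Eq_iq_j'.$$
Stacking over sites gives $q$, $G$ and $\Sigma$. A *weight field* is a family $w=(w_i)$ of $l\times p$ matrices, with norm $\|w\|_N^2=N^{-1}\sum_i|w_i|^2$. Define
$$w^*=\Sigma^{-1}G,\qquad J_n=N^{-1}G'\Sigma^{-1}G,\qquad\Delta_n=-N^{-1/2}w^{*\prime}q.$$
Among estimating equations $\sum_iw_i'q_i(\theta)=0$ with nonrandom weights, $w^*$ gives the smallest sandwich variance, namely $J_n^{-1}$.

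**Assumption 2 (Moment model).**

(a) $\theta_n\to\theta_0\in\Theta$, and $Eq_i=0$ for every $i\in D_n$.

(b) $|\dot q_i(\theta)|\le B_i$ and $|\dot q_i(\theta)-\dot q_i(\theta')|\le B_i|\theta-\theta'|$ on $\Theta$, where $B_i$ is a function of $Z_{i,n}$ with $EB_i^2\le C$.

(c) For large $n$, the eigenvalues of $\Sigma$ and $J_n$ are at least $c$.

Dependence and tails are described by an *envelope* $(a,Q)$. Here $a:\{0,1,\dots\}\to[0,1]$ and $Q:(0,1)\to[1,\infty)$ are nonincreasing, $a(0)=1$, and $\vartheta(0)<\infty$, where
$$\vartheta(R)=\sum_{r\ge R}(r+1)^{d-1}\int_0^{a(r)}Q^2(u)\,du.$$
This is the form of summability used by Dedecker (1998). We also set
$$\gamma(m)=\int_0^{a(m)}Q(u)\,du.$$

**Assumption 3 (α-mixing).** $\bar\alpha_{2,\infty}(r)\le Ca(r)$ and $Q_{|q_i|}\le CQ$.

By (1), this gives
$$\sum_{j:\rho(i,j)\ge R}|\Sigma_{ij}|\le C\vartheta(R),\tag{2}$$
so the eigenvalues of $\Sigma$ are bounded above.

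**Definition 2.** An estimator *attains* $J_n^{-1}$ at an array if $J_n^{1/2}\sqrt N(\hat\theta_n-\theta_n)\Rightarrow\mathcal N(0,I_p)$.

Estimators may use auxiliary randomization, and arrays may be indexed by a subsequence of the integers.

## 3 Limit Theorems for Estimated Weights

### 3.1 Central Limit Theorem

In the first theorem the weights may be arbitrary bounded functions of distant observations.

**Theorem 1.** *Suppose Assumptions 1, 2(a) and 3 hold. Let $m_n\to\infty$ be integers with $\sqrt N\gamma(m_n)\to0$. Let $U_n,V_n\subseteq D_n$ be nonrandom, with $\rho(U_n,V_n)\ge m_n$. Let $v_i\in\mathbb R^l$ be $\mathcal F_n(V_n)$-measurable with $|v_i|\le C$, and set*
$$S_n=N^{-1/2}\sum_{i\in U_n}v_i'q_i,\qquad\sigma_n^2=N^{-1}\sum_{i,j\in U_n}v_i'\Sigma_{ij}v_j.$$
*Then for every real $t$, uniformly in the choice of sets and weights,*
$$E\exp(\mathrm itS_n+t^2\sigma_n^2/2)\to1.$$

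Taking $V_n$ empty gives a CLT for bounded nonrandom weights. The proof uses the characteristic function version of Stein's method (Tikhomirov, 1980; Bolthausen, 1982), with Rio's inequality applied site by site as in Dedecker (1998).

### 3.2 Uniform Law of Large Numbers

The generic ULLN of Jenish and Prucha (2009) concerns a fixed, totally bounded parameter space. We need uniformity over exponentially many fields, using only a sparse subsample.

**Theorem 2.** *Let each $Y_i$, $i\in D_n$, be an integrable function of the observations at no more than two sites within distance $R$ of $i$. Let $I_1,\dots,I_K$ be independent uniform draws from $D_n$, independent of the data. Let $\mathcal C$ be a finite set of nonrandom fields $(c_i)$ with $|c_i|\le1$. For every $b>0$ and integer $u\ge1$,*
$$E\max_{c\in\mathcal C}\Big|\frac1K\sum_kc_{I_k}Y_{I_k}-\frac1N\sum_ic_iEY_i\Big|\le2\max_iE|Y_i|1(|Y_i|>b)+b\Big\{\sqrt{\frac{8\log(2|\mathcal C|)}K}+4\bar\alpha_{2,\infty}(u)+2\pi_n(K,u+2R)\Big\}.$$

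The mixing coefficient is not multiplied by $|\mathcal C|$, so slow mixing is compatible with very large classes.

## 4 The Efficiency Bound

**Assumption 4 (Rapid mixing).**

(a) $\bar\alpha_{k,\infty}(r)=O(r^{-A})$ for each fixed $k$ and $A$.

(b) $\sup_{n,i}E(|q_i|^A+B_i^A)<\infty$ for each $A$.

(c) The diameter of $D_n$ is bounded by a power of $N$.

Assumption 4 implies Assumption 3 for every envelope of the form $a(r)=(1+r)^{-\tau}$, $Q(u)=u^{-1/\nu}$ with $\nu<\infty$.

**Theorem 3.** *Suppose Assumptions 1, 2 and 4 hold. For each $h\in\mathbb R^p$ and all large $n$ there is a law $P_{n,h}$ for the $n$-th row, with $P_{n,0}=P_n$, such that:*

*(a) The array $(P_{n,h})$ satisfies Assumptions 2 and 4 with true value $\theta_n+h/\sqrt N$. Its optimal weights and its information matrix differ from $w^*$ and $J_n$ by $o(1)$, the former in $\|\cdot\|_N$.*

*(b) Under $P_n$,*
$$\log\frac{dP_{n,h}}{dP_n}=h'\Delta_n-\tfrac12h'J_nh+o_p(1),\qquad J_n^{-1/2}\Delta_n\Rightarrow\mathcal N(0,I_p).$$

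*(c) Suppose $J_n\to J$, and write $T_{n,h}=\sqrt N(\hat\theta_n-\theta_n)-h$ for any estimator $\hat\theta_n$. If $T_{n,h}$ has the same limit law under $P_{n,h}$ for all $h$, that law is the convolution of $\mathcal N(0,J^{-1})$ with another law. For every estimator and every continuous, symmetric, quasiconvex loss $\ell\ge0$,*
$$\sup_{F\subset\mathbb R^p\ \mathrm{finite}}\ \liminf_n\ \max_{h\in F}E_{n,h}\,\ell(T_{n,h})\ge\int\ell\,d\mathcal N(0,J^{-1}).$$

Thus, when the dependence is known only to be rapidly mixing, no nonlinear use of the data gives a regular estimator that improves on GLS. The bound carries over to any larger model. No Markov property or smooth density is assumed, and there is no restriction on how the mixing coefficients grow with $k$.

The substance of the theorem is part (a). The natural alternative has density proportional to $\exp(h'\Delta_n)$. This function need not be integrable, and truncating it creates dependence between distant sites. We show that truncation at height $N$ creates less dependence than any power of $1/N$. A fixed point argument then enforces all $lN$ moment conditions exactly.

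## 5 Attaining the Bound

### 5.1 Dictionaries and the Coverage Condition

Let $H_n$ be positive integers. A *dictionary of complexity $H_n$* is a sequence of known, finite, nonempty sets $\mathcal W_n$ of weight fields such that $\log|\mathcal W_n|\le CH_n$ and $|w_i|\le C$ for all $w\in\mathcal W_n$. Let $\overline{\mathcal W}_n$ be the convex hull of $\mathcal W_n$.

**Assumption 5.** $\min_{w\in\overline{\mathcal W}_n}\|w-w^*\|_N\to0$.

For example, the dictionary can contain all fields with a given bound that can be described in $H_n$ bits from the locations and regressors. This allows unknown boundaries between regimes, or selection among exponentially many covariates.

**Example.** Divide a cube in $\mathbb Z^d$ into $H_n$ subcubes $\Lambda$ of side $s_n\to\infty$. Suppose that within each subcube $G_i=G_\Lambda$ and $\Sigma_{ij}$ depends only on $i-j$, with no relation between subcubes. Put $\Omega_\Lambda=|\Lambda|^{-1}\sum_{i,j\in\Lambda}\Sigma_{ij}$ and $w_i=\Omega_\Lambda^{-1}G_\Lambda$ for $i\in\Lambda$.

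By (2), $(\Sigma w)_i-G_i=O(\vartheta(R)+R/s_n)$ at sites farther than $R$ from the boundaries. Hence $\|w-w^*\|_N\to0$. Assumption 5 therefore holds for the $2^{lpH_n}$ fields that are constant on subcubes and have entries $\pm C$, with $C$ large enough. For $H_n=1$ we get $J_n=G_\Lambda'\Omega_\Lambda^{-1}G_\Lambda+o(1)$. In this stationary case, Theorem 3 shows that optimally weighted spatial GMM is efficient.

**Condition 1 (Coverage).** There are positive integers $m_n$ such that
$$\sqrt N\,\gamma(m_n)\to0\qquad\text{and}\qquad\pi_n(H_n,m_n)\to0.$$

### 5.2 An Efficient Estimator

For integers $\lambda\ge1$ we have $\pi_n(\lambda K,2\lambda m)\le\lambda(2\lambda)^d\pi_n(K,m)$. Under Condition 1 we can therefore take $K_n=\lambda_nH_n$ and $M_n=\lambda_nm_n$, with $\lambda_n\to\infty$ so slowly that
$$K_n/H_n\to\infty,\qquad M_n\to\infty,\qquad\sqrt N\gamma(M_n)\to0,\qquad\pi_n(K_n,2M_n)\to0.\tag{3}$$
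Let $R_n\le M_n$ be integers tending to infinity slowly, as specified after (C.1). These choices depend only on $D_n$, $H_n$ and the envelope.

The estimator is computed in three steps.

1. Take a $\sqrt N$-consistent pilot estimator, such as ordinary GMM, and round it to a nearest point $\tilde\theta$ of $N^{-1/2}\mathbb Z^p$.

2. Draw sites $I_1,\dots,I_{K_n}$ as in Theorem 2. Let $\hat w$ minimize $\hat L(w)=K_n^{-1}\sum_k\ell_{I_k}(w)$ over $\overline{\mathcal W}_n$, where
$$\ell_i(w)=\sum_{j:\rho(i,j)\le R_n}q_i(\tilde\theta)'w_iw_j'q_j(\tilde\theta)-2\operatorname{tr}\big(w_i'\dot q_i(\tilde\theta)\big).$$
Ties are broken by a measurable rule that depends only on $\hat L$.

3. Let $U_n$ be the set of sites farther than $2M_n$ from every $I_k$. Set
$$\hat\Gamma=\frac1N\sum_{i\in U_n}\hat w_i'\dot q_i(\tilde\theta),\qquad\hat\theta_n=\tilde\theta-\hat\Gamma^{-1}\frac1N\sum_{i\in U_n}\hat w_i'q_i(\tilde\theta),$$
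with $\hat\theta_n=\tilde\theta$ if these are undefined.

The criterion $\hat L$ estimates $L(w)=N^{-1}\operatorname{tr}(w'\Sigma w-2w'G)$, whose unrestricted minimizer is $w^*$. Let $w^\circ$ minimize $L$ over $\overline{\mathcal W}_n$, and put $\Gamma_n=N^{-1}w^{\circ\prime}G$.

**Theorem 4.** *Suppose Assumptions 1–3 and Condition 1 hold, the dictionary has complexity $H_n$, and the pilot is $\sqrt N$-consistent.*

*(a) If $\Gamma_n^{-1}$ exists and is bounded for large $n$, then*
$$\sqrt N(\hat\theta_n-\theta_n)=-\Gamma_n^{-1}N^{-1/2}w^{\circ\prime}q+o_p(1).$$

*(b) If Assumption 5 holds, then $\sqrt N(\hat\theta_n-\theta_n)=J_n^{-1}\Delta_n+o_p(1)$, the estimator attains $J_n^{-1}$, and $\hat\Gamma-J_n\to0$ in probability.*

By (a), a dictionary that misses $w^*$ causes no asymptotic bias. By (b), $\hat\Gamma^{-1}$ provides standard errors when the dictionary is adequate.

Under Assumption 4, any $H_n=O(N^{1-\varepsilon})$ with $\varepsilon>0$ satisfies Condition 1 for a suitable polynomial envelope. The alternatives of Theorem 3 inherit Assumption 5, and the pilot remains $\sqrt N$-consistent under them by contiguity. In that setting $\hat\theta_n$ is therefore regular and semiparametrically efficient.

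The discretized one-step construction is Le Cam's. Learning on a small part of the sample follows Bickel (1982), and buffers between parts of a dependent sample appear in Burman, Chow and Nolan (1994). Young and Shah (2024), among others, choose weights by minimizing an estimated variance.

### 5.3 Necessity of the Coverage Condition

The buffers in Step 3 might seem to be a weakness of this particular estimator. The next theorem shows that no estimator can dispense with Condition 1.

**Theorem 5.** *Suppose Assumption 1 holds and Condition 1 fails. Consider the location model $q_i(\theta)=Z_{i,n}-\theta$, and fix any $J>1$. Along a subsequence there are a dictionary with $|\mathcal W_n|\le2^{H_n}$ and sets $\mathcal P_n$ of laws for the $n$-th row such that:*

*(a) Every array with $P_n\in\mathcal P_n$ satisfies Assumptions 2, 3 and 5 with common constants. It has $J_n\to J$, and its sample mean satisfies $\sqrt N(\bar Z_n-\theta_n)\Rightarrow\mathcal N(0,1)$.*

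*(b) Suppose an estimator is regular, in the sense that $\sqrt N(\hat\theta_n-\theta_n)$ has the same limit law at all these arrays. Then that law is the convolution of $\mathcal N(0,1)$ with another law.*

*In particular, no estimator attains $J_n^{-1}$ at all these arrays.*

In the construction, each of at most $H_n$ districts has a high or a low variance. With small probability a district receives a common shock that conceals its type. Under the alternatives, shocks tend to be positive in one type of district and negative in the other. The data do not reveal this association, yet it biases any estimator that favors the districts with low variance. Mixing limits the mean effect of such shocks to order $\gamma(m)$ for districts of diameter $m$, which is why $\sqrt N\gamma(m)$ decides the matter.

The setting is a dependent version of the common mean problem of Neyman and Scott (1948). The use of mixtures to show that an information bound is unattainable follows Ritov and Bickel (1990).

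**Corollary 1.** *Under Assumption 1, Condition 1 holds for every envelope if $H_n=O(\sqrt N)$. Suppose in addition that $D_n$ has diameter $O(N^{1/d})$ and $Q(u)=u^{-1/\nu}$, $2<\nu\le\infty$. Then Condition 1 is equivalent to:*

*(a) $H_n=o\big(N^{1-d/(2\tau(1-1/\nu))}\big)$, if $a(r)=(1+r)^{-\tau}$ with $\tau(1-2/\nu)>d$;*

*(b) $H_n=o\big(N/(\log N)^d\big)$, if $a(r)=e^{-cr}$;*

*(c) $H_n=o(N)$, if $a(r)=0$ for large $r$.*

The obstruction already occurs in the Example. In case (a), the districts in the proof of Theorem 5 can be taken to be the subcubes. For bounded moment functions, adaptation to unknown block-stationary covariances is thus possible in general exactly when $s_n/N^{1/(2\tau)}\to\infty$.

## 6 Concluding Remarks

For rapidly mixing nonstationary arrays, the GLS variance is the efficiency bound. Whether it can be attained for all dictionaries of a given complexity is decided by the coverage condition, on every sequence of sample regions.

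Some limitations remain. The lower bound is proved under Assumption 4; at more slowly mixing arrays, $J_n^{-1}$ in Theorems 4 and 5 should be read as the variance of infeasible GLS. Theorem 5 concerns the hardest dictionary of a given complexity, and particular dictionaries may be easier. We have not addressed the cost of computing $\hat w$, or fields that are only near-epoch dependent.

## A Appendix: Proofs of CLT and ULLN

We use repeatedly that $\int_0^{\min(1,Cx)}f\le C\int_0^xf$ for nonincreasing $f\ge0$ and $C\ge1$. Put
$$\bar Q(u)=Q(u/2)^2+u^{-1/2}.$$
This function is integrable. The upper quantile function of $|q_i||q_j|$, and under Assumption 2(b) that of $B_i$, is at most $C\bar Q$.

### Proof of Theorem 1

Write $S=S_n$, $m=m_n$, $X_i=N^{-1/2}v_i'q_i$ and $W=\exp(t^2\sigma_n^2/2)$. By (2), $W$ is bounded for $t$ in a bounded set. The function $F(t)=E[We^{\mathrm itS}]$ satisfies $F(0)=1$ and
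$$F'(t)=\mathrm iE[(S-\mathrm it\sigma_n^2)We^{\mathrm itS}].$$
It suffices to show that $F'\to0$ uniformly on bounded sets. Sums below run over $U_n$, and all bounds are uniform in the sets and weights.

Let $S_i(r)=\sum_{j:\rho(i,j)\ge r}X_j$. Fix an integer $R\ge1$. In $E[X_iWe^{\mathrm itS}]$, write
$$e^{\mathrm itS}=e^{\mathrm itS_i(m)}+\big(e^{\mathrm itS_i(R)}-e^{\mathrm itS_i(m)}\big)+\big(e^{\mathrm itS}-e^{\mathrm itS_i(R)}\big).$$

**1. Distant sites.** The bounded vector $v_iWe^{\mathrm itS_i(m)}$ depends only on sites at distance at least $m$ from $i$. Since $Eq_i=0$, (1) bounds the total contribution of the first term by $C\sqrt N\gamma(m)\to0$.

**2. Intermediate sites.** Pass from $S_i(m)$ to $S_i(R)$ by adding sites in order of decreasing distance from $i$. Adding $j$ changes the exponential by at most $CN^{-1/2}|q_j|$. This change, $v_i$ and $W$ depend only on sites at distance at least $\rho(i,j)$ from $i$. By (1), the pair $(i,j)$ contributes at most $CN^{-1}\int_0^{a(\lfloor\rho(i,j)\rfloor)}Q^2$. The total is at most $C\vartheta(R)$.

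**3. Nearby sites.** With $Y_i=S-S_i(R)$,
$$e^{\mathrm itS}-e^{\mathrm itS_i(R)}=\mathrm itY_ie^{\mathrm itS}+O\big(|Y_i|\min(1,|Y_i|)\big).$$
The variables $N|X_iY_i|$ are uniformly integrable. Also $S-S_i(r)\to0$ in probability for each fixed $r$, uniformly in $i$. The third term therefore contributes
$$\frac{\mathrm it}N\sum_{\rho(i,j)<R}E[v_i'q_iq_j'v_jWe^{\mathrm itS}]+o(1).$$

For such a pair, consider $E[v_i'(q_iq_j'-\Sigma_{ij})v_jWe^{\mathrm itS}]$. For fixed $u$, replacing $S$ by $S_i(R+u)$ changes it by $o(1)$. Once $m\ge u$, all factors other than $q_iq_j'-\Sigma_{ij}$ then depend on sites at distance at least $u$ from $\{i,j\}$. By (1), the expectation is at most $C\int_0^{a(u)}\bar Q$ in modulus, which tends to zero as $u\to\infty$.

We may thus replace $q_iq_j'$ by $\Sigma_{ij}$. By (2), the third term contributes $\mathrm itE[\sigma_n^2We^{\mathrm itS}]+O(\vartheta(R))+o(1)$. Hence $|F'(t)|\le C\vartheta(R)+o(1)$, and we let $R\to\infty$. ∎

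### Proof of Theorem 2

Truncation at $b$ accounts for the first term of the bound, so assume $|Y_i|\le b$. Let $\mathcal G_k$ be generated by $(I_s,Y_{I_s})$, $s\le k$. Then
$$E[c_{I_k}Y_{I_k}\mid\mathcal G_{k-1}]=N^{-1}\sum_ic_iE[Y_i\mid\mathcal G_{k-1}].$$
For each $c$, the corresponding martingale differences are bounded by $2b$. By the Azuma–Hoeffding bound on the moment generating function, the expected maximum over $\mathcal C$ of their absolute average is at most $b\{8\log(2|\mathcal C|)/K\}^{1/2}$.

What remains is bounded, for all $c$ at once, by
$$\frac1{KN}\sum_{k,i}\big|E[Y_i\mid\mathcal G_{k-1}]-EY_i\big|.$$
Condition on $I_1,\dots,I_{k-1}$. If $i$ is farther than $u+2R$ from all of them, the summand has expectation at most $4b\bar\alpha_{2,\infty}(u)$. This follows from (1), applied to $Y_i$ and the sign of the difference. The other sites form a fraction at most $\pi_n(K,u+2R)$ of $D_n$, and each contributes at most $2b$. ∎

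## B Appendix: Proof of the Efficiency Bound

Assumptions 1, 2 and 4 are in force. We write $\|\cdot\|_A$ for the $L_A(P_n)$ norm.

### B.1 Some Lemmata

The first lemma is a case of Jaffard's (1990) theorem. We include a proof to make its uniformity in $n$ clear.

**Lemma B.1.** *$\sum_j|(\Sigma^{-1})_{ij}|\le C$. In particular, $|w_i^*|\le C$.*

*Proof.* Fix a coordinate $x$ and let $(\delta M)_{ij}=(i_x-j_x)M_{ij}$. This operation is a derivation. By (1), $|\Sigma_{ij}|\le C_A(1+\rho(i,j))^{-A}$ for all $A$, so each $\delta^v\Sigma$ has bounded operator norm. Leibniz's rule gives
$$\delta^v(\Sigma^{-1})=-\Sigma^{-1}\sum_{u=1}^v\binom vu\delta^u(\Sigma)\,\delta^{v-u}(\Sigma^{-1}).$$
By induction, each $\delta^v(\Sigma^{-1})$ has bounded operator norm. Taking $v=d+1$ yields $|(\Sigma^{-1})_{ij}|\le C(1+\rho(i,j))^{-d-1}$, which is summable. ∎

**Lemma B.2.** *Split a fixed number of random variables into two nonempty groups. Suppose the first depends on a bounded number of sites, and the second on sites at distance at least $x$ from these. Suppose all variables have bounded moments of every order, except possibly one variable $W\in L_2$ in the second group. Then, for every $A$, their joint cumulant is at most $C_A(1+x)^{-A}\|W\|_2$ in modulus. The last factor is omitted if there is no exceptional variable.*

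*Proof.* The cumulant is a linear combination of products of mixed moments. It becomes zero if each moment is factored across the two groups, since it is then a cumulant of independent groups. Each factorization error is a covariance. By (1) and Hölder's inequality, $|\operatorname{Cov}(\xi,\eta)|\le4\alpha^{1/4}\|\xi\|_{12}\|\eta\|_{3/2}$, where $\alpha$ is the mixing coefficient between the groups. Another application of Hölder's inequality and Assumption 4(a) finish the proof. ∎

Fix $C_0$ and let $\mathcal T=\{(t_i):t_i\in\mathbb R^l,\ |t_i|\le C_0\}$. For $t\in\mathcal T$ put
$$X_i=N^{-1/2}t_i'q_i,\qquad T=\sum_iX_i,\qquad r_n=\lfloor N^{1/(4d)}\rfloor.$$
Call $f$ *local* if it depends on a set $U$ of at most $k$ sites and $\|f\|_A\le C_A$ for all $A$. Given $k$, $C_0$ and the $C_A$, all bounds below are uniform in $n$, $t$, $U$ and $f$.

For $1\le r\le r_n$, let $T_0=\sum_{\rho(j,U)<r}X_j$ and $T_1=T-T_0$. Let $\kappa_s$ be the joint cumulant of $f$ and $s$ copies of $T_0$, so that $\kappa_0=Ef$. The next expansion is of the type introduced by Barbour (1986).

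**Lemma B.3.** *(a) $|\kappa_s|\le C_sN^{-s/2}$.*

*(b) Let $g$, with $|g|\le1$, depend on sites at distance at least $r$ from $U$. Let $\Phi$ be smooth with $\sup|\Phi^{(v)}|\le C_vN^b$ for all $v\ge0$. For every integer $S$ and every $A$,*
$$\Big|E[fg\Phi(T)]-\sum_{s=0}^S\frac{\kappa_s}{s!}E[g\Phi^{(s)}(T)]\Big|\le C\Big\{r^{-A}\max_{v\le S}\|\Phi^{(v)}(T_1)\|_2+N^{b-(S+1)/4}\Big\}.$$

*Proof.* (a) Expand $\kappa_s$ as a sum over sites $j_1,\dots,j_s$. Let $x$ be the largest of their distances from $U$. These distances, together with zero, leave a gap of length at least $x/s$. Splitting the variables at the gap, Lemma B.2 bounds the term by $C_AN^{-s/2}(1+x)^{-A}$; for $x=0$ this bound is trivial. At most $C(1+y)^{ds}$ tuples have $x\in[y,y+1)$. Summing over integers $y$ gives (a).

(b) We have $\|T_0\|_A\le C_Ar^dN^{-1/2}\le C_AN^{-1/4}$. With $W_v=g\Phi^{(v)}(T_1)$, Taylor's formula gives
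$$E[fg\Phi(T)]=\sum_{v=0}^S\frac{E[fT_0^vW_v]}{v!}+O(N^{b-(S+1)/4}).$$
Sort the moment–cumulant formula by the block containing $f$:
$$E[fT_0^vW_v]=\sum_{s=0}^v\binom vs\big\{\kappa_sE[T_0^{v-s}W_v]+\tilde\kappa_{s,v}E[T_0^{v-s}]\big\}.$$
Here $\tilde\kappa_{s,v}$ is the joint cumulant of $f$, $s$ copies of $T_0$, and $W_v$.

Expand $\tilde\kappa_{s,v}$ over sites. The numbers $0,\rho(j_1,U),\dots,\rho(j_s,U),r$ leave a gap of length at least $r/(s+1)$. Lemma B.2 gives
$$|\tilde\kappa_{s,v}|\le C(r^dN^{-1/2})^sr^{-A}\|W_v\|_2\le Cr^{-A}\|W_v\|_2.$$
The terms containing $\kappa_s$ add up to
$$\sum_{s=0}^S\frac{\kappa_s}{s!}E\Big[g\sum_{u=0}^{S-s}\Phi^{(s+u)}(T_1)\frac{T_0^u}{u!}\Big].$$
The inner sum differs from $\Phi^{(s)}(T)$ by at most $CN^b|T_0|^{S-s+1}$. By (a), the resulting error is $O(N^{b-(S+1)/4})$. ∎

### B.2 Proof of Theorem 3

Fix a smooth nondecreasing function $\chi$ that equals $e^x$ for $x\le0$ and is constant for $x\ge1$. Put $\psi(x)=N\chi(x-\log N)$. Then $\psi(x)=e^x$ for $x\le\log N$, and for each integer $b\ge1$,
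$$|(\psi^b)^{(v)}|\le C\psi^b\le CN^b,\tag{B.1}$$
with constants depending on $b$ and $v$. For $t\in\mathcal T$, let $P^t$ have density $\psi(T)/E\psi(T)$ with respect to $P_n$, and let $E^t$ be its expectation.

**1. Moments of the density.** Let $\Psi=\psi^b$ and $\phi(u)=E\Psi(uT)$ for $u\in[0,1]$. Then
$$\phi'(u)=N^{-1/2}\sum_iE[t_i'q_i\Psi'(uT)].$$
Apply Lemma B.3 to $ut\in\mathcal T$, with $f=t_i'q_i$, $g=1$, $\Phi=\Psi'$, $r=r_n$, and $S$ and $A$ large. Since $\kappa_0=0$, (B.1) shows that each expectation is at most $CN^{-1/2}(\phi(u)+1)$ in modulus. Thus $\phi'\le C(\phi+1)$ and $\phi(0)=1$. Gronwall's inequality gives
$$E\psi(T)^b\le C_b\qquad\text{for every }b.\tag{B.2}$$

Since $ET^2\le C$, we also have $E\psi(T)\ge c$. The densities are therefore bounded in $L_2$, so local variables have bounded moments of every order under $P^t$. Moreover, (B.2) gives $P_n(T>\log N)\le C_bN^{-b}$. As $\psi^{(s)}=\psi$ below $\log N$,
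$$E|\psi^{(s)}(T)-\psi(T)|=O(N^{-A})\qquad\text{for all }s,A.\tag{B.3}$$

**2. The tilted field is rapidly mixing.** Apply Lemma B.3 with $\Phi=\psi$. The variable $T_1$ has the same form as $T$, so (B.1) and (B.2) bound $\|\psi^{(v)}(T_1)\|_2$. Given $A$, take $S\ge4A+3$ and use (B.3). For $r\le r_n$ we obtain
$$E^t[fg]=c_fE^tg+O(r^{-A}),\qquad c_f=\sum_{s\le S}\kappa_s/s!.\tag{B.4}$$
Taking $g=1$ shows that $E^tf=c_f+O(r^{-A})$. Hence the covariance of $f$ and $g$ under $P^t$ is $O(r^{-A})$.

Taking indicators, the mixing coefficients of $P^t$ are $O(r^{-A})$ for $r\le r_n$. For larger $r$ they are $O(r_n^{-A})$, and they vanish when $r$ exceeds the diameter of $D_n$. That diameter is at most a constant times a fixed power of $r_n$, and $A$ is arbitrary. Assumption 4(a) thus holds under $P^t$, uniformly in $t\in\mathcal T$.

**3. Exact moment conditions.** Take $g=1$, $r=r_n$ and $A$ large in (B.4). By Lemma B.2, $\operatorname{Cov}(f,T_1)=O(N^{-1})$. With Lemma B.3(a), this gives for local $f$
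$$E^tf=Ef+\operatorname{Cov}(f,T)+O(N^{-1})=Ef+O(N^{-1/2}).\tag{B.5}$$
Apply (B.5) to the entries of $q_i$ and $\dot q_i(\theta_n)$, and use Assumption 2(b):
$$\sqrt N\,E^tq_i(\theta_n+h/\sqrt N)=(\Sigma t)_i+G_ih+e_i(t).$$
Here $e(t)$ is continuous in $t$, and $\max_i|e_i(t)|=O(N^{-1/2})$ uniformly on $\mathcal T$.

Choose $C_0=1+\sup_{n,i}|w_i^*h|$. By Lemma B.1, for large $n$ the map $t\mapsto-\Sigma^{-1}(Gh+e(t))$ sends $\mathcal T$ into itself. Brouwer's theorem gives a fixed point $t$, and we set $P_{n,h}=P^t$. For $h=0$ we take $t=0$. All moment conditions then hold exactly at $\theta_n+h/\sqrt N$, and
$$\max_i|t_i+w_i^*h|=O(N^{-1/2}).\tag{B.6}$$

**4. Proof of (a).** Step 1 gives the required moment bounds. Let $\Sigma^h$ and $G^h$ be the analogues of $\Sigma$ and $G$ for the new array. By (B.5) and Assumption 2(b), $\Sigma_{ij}^h-\Sigma_{ij}$ and $G_i^h-G_i$ are uniformly $O(N^{-1/2})$. By Step 2, both $\Sigma_{ij}^h$ and $\Sigma_{ij}$ are $O((1+\rho(i,j))^{-d-1})$. Hence the absolute row sums of $\Sigma^h-\Sigma$ tend to zero uniformly, and so does its operator norm. Assumption 2(c) and the remaining claims of (a) follow.

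**5. Proof of (b) and (c).** Lemma B.1, Theorem 1 and the Cramér–Wold device give the CLT for $\Delta_n$. By (B.6) and (2), $T=h'\Delta_n+o_p(1)$. Also $\psi(T)=e^T$ with probability tending to one. Along any subsequence with $J_n\to J$, the uniform integrability supplied by (B.2) gives $E\psi(T)\to\exp(h'Jh/2)$. Since $J_n$ is bounded, (b) follows.

Part (b) is local asymptotic normality. Part (c) is the conclusion of the convolution and minimax theorems for locally asymptotically normal experiments (van der Vaart and Wellner, 1996, Theorems 3.11.2 and 3.11.5). ∎

## C Appendix: Proofs for Section 5

### Proof of Theorem 4

**1. Bandwidth and reduction.** Define
$$e_n(R)=R^d\inf_{b>0,\,u\ge1}\Big\{\int_0^1\bar Q\,1(\bar Q>b)+b\Big[\sqrt{H_n/K_n}+a(u)+\pi_n(K_n,u+2R)\Big]+N^{-1/2}\Big\}.\tag{C.1}$$
By (3), $e_n(R)\to0$ for each fixed $R$. Choose $R_n\to\infty$ with $R_n\le M_n$ and $e_n(R_n)\to0$.

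Only a bounded number of grid points lie within any fixed multiple of $N^{-1/2}$ of $\theta_n$. It therefore suffices to prove the $o_p(1)$ statements for an arbitrary nonrandom sequence $\tilde\theta=\theta_n+O(N^{-1/2})$.

**2. Consistency of the weights.** Replacing $\tilde\theta$ by $\theta_n$ changes $\hat L$ by $O_p(R_n^dN^{-1/2})$, uniformly in $w$. After this replacement, $E\hat L$ differs from $L$ by at most $C\vartheta(R_n)$, by (2).

The deviation $\hat L-E\hat L$ is a bilinear form evaluated at $(w,w)$, plus a linear form in $w$. Its supremum over the convex hull is thus bounded by maxima over pairs of elements, and single elements, of $\mathcal W_n$.

Number the neighbors of each site, padding with zero terms where necessary, and separate the matrix entries. This produces at most $CR_n^d$ maxima of the kind in Theorem 2, each with $|\mathcal C|\le|\mathcal W_n|^2$. In each, $Y_i$ is a constant multiple of an entry of $q_iq_j'$ or $\dot q_i(\theta_n)$, scaled so that $Q_{|Y_i|}\le\bar Q$. Hence
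$$E\sup_{w\in\overline{\mathcal W}_n}|\hat L(w)-L(w)|\le C\{e_n(R_n)+\vartheta(R_n)\}\to0.$$
Since $w^\circ$ minimizes the quadratic $L$ over a convex set, $L(w)-L(w^\circ)\ge c\|w-w^\circ\|_N^2$ on that set. Therefore $\|\hat w-w^\circ\|_N\to0$ in probability.

**3. The estimating equation.** Condition on the draws $I_k$, and let $V_n$ be the set of sites within $R_n$ of one of them. Then $\hat w$ is $\mathcal F_n(V_n)$-measurable, and $\rho(U_n,V_n)\ge M_n$.

Apply Theorem 1 to each column of $\hat w-w^\circ$, and use its uniformity to average over the draws. The corresponding $\sigma_n^2$ is bounded and tends to zero in probability. Hence $Ee^{\mathrm itS_n}\to1$, that is,
$$N^{-1/2}\sum_{i\in U_n}(\hat w_i-w_i^\circ)'q_i=o_p(1).$$
By (2) and (3), the second moment of $N^{-1/2}\sum_{i\notin U_n}w_i^{\circ\prime}q_i$ is at most $C\pi_n(K_n,2M_n)\to0$. Thus
$$N^{-1/2}\sum_{i\in U_n}\hat w_i'q_i=N^{-1/2}w^{\circ\prime}q+o_p(1).\tag{C.2}$$

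**4. Conclusion.** Step 2, (3), Assumption 2(b) and the Cauchy–Schwarz inequality give
$$\hat\Gamma=N^{-1}\sum_iw_i^{\circ\prime}\dot q_i(\theta_n)+o_p(1).$$
The summands are uniformly integrable, and $\sum_rr^{d-1}\bar\alpha_{2,\infty}(r)<\infty$. Under these conditions the law of large numbers of Jenish and Prucha (2009, Theorem 3) gives $\hat\Gamma=\Gamma_n+o_p(1)$. Taylor's formula gives
$$\frac1N\sum_{i\in U_n}\hat w_i'q_i(\tilde\theta)=\frac1N\sum_{i\in U_n}\hat w_i'q_i+\hat\Gamma(\tilde\theta-\theta_n)+O_p(N^{-1}).$$
With (C.2), this proves (a).

For (b), note that $L(w)-L(w^*)$ lies between two positive multiples of $\|w-w^*\|_N^2$. Assumption 5 therefore gives $\|w^\circ-w^*\|_N\to0$. Hence $\Gamma_n=J_n+o(1)$, and $N^{-1/2}w^{\circ\prime}q+\Delta_n\to0$ in $L_2$. Theorem 1, applied to the bounded nonrandom weights $w^\circ$, completes the proof. ∎

### Proof of Theorem 5

**1. The districts.** For $\varepsilon\in(0,1)$, let $m_n(\varepsilon)$ be the least integer $m\ge0$ with $\sqrt N\gamma(m)<\varepsilon$. It is positive because $\gamma(0)\ge1$. If $\pi_n(H_n,m_n(\varepsilon))\to0$ for every $\varepsilon$, a diagonal argument would give Condition 1. So for some $\varepsilon$, along a subsequence, $m=m_n(\varepsilon)$ satisfies
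$$\sqrt N\gamma(m-1)\ge\varepsilon,\qquad\pi_n(H_n,m)\ge c.$$

Partition $\mathbb R^d$ into half-open cubes of side $m$. A ball of radius $m$ meets at most $3^d$ of them. Hence some $k\le H_n$ cubes hold at least $3^{-d}cN$ sites. Call their intersections with $D_n$ the districts $\Lambda_1,\dots,\Lambda_k$. Each has diameter less than $m$ and at most $m^d$ sites.

Along a further subsequence, the fraction of sites in districts tends to some $f>0$. Choose $\lambda\in(0,1)$ so that $1-f+f/(1-\lambda^2)=J$.

Define $\beta=\beta_n$ by $\int_0^\beta Q=\varepsilon/\sqrt N$, and put $\omega=\int_0^\beta Q^2$. Then $\beta\le a(m-1)$ and $\beta\le\varepsilon/\sqrt N\le\omega$. By dominated convergence,
$$m^d\omega\le d\sum_{r\ge0}(r+1)^{d-1}\int_0^{\min(a(r),\beta)}Q^2\to0.\tag{C.3}$$
In particular, $m^d=o(\sqrt N)$.

**2. The laws.** Fix $\xi\in\{-1,1\}^k$ and $|h|\le\varepsilon$, and put $\theta=h/\sqrt N$. For $i\in\Lambda_b$, set $\sigma_i^2=1+\lambda\xi_b$ and $c_i=1/(1-\beta)$. Outside the districts, set $\sigma_i=c_i=1$. For large $n$, take the following mutually independent variables:

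- $Y_i\in\{-\sigma_i,\sigma_i\}$, with $P(Y_i=y)=(1+c_i\theta y)/2$;
- $U_b$, uniform on $(0,1)$;
- $\zeta_b\in\{-1,1\}$, with mean $-\lambda\xi_bh/\varepsilon$.

District $b$ is *shocked* if $U_b\le\beta$. In that case put $Z_i=\zeta_bQ(U_b)$ for all $i\in\Lambda_b$. At all other sites put $Z_i=Y_i$. Call the resulting law $P_{\xi,h}$. Define
$$\Xi_n=\Big\{\xi:\Big|\sum_b\xi_b|\Lambda_b|\Big|\le N^{7/8}\Big\},\qquad\mathcal P_n=\{P_{\xi,h}:\xi\in\Xi_n,\ |h|\le\varepsilon\}.$$
Let $\mathcal W_n$ consist of the fields $(-\sigma_i^{-2})$ as $\xi$ varies.

**3. Proof of (a).** For $i\in\Lambda_b$,
$$EZ_i=\theta(1+\lambda\xi_b)-\frac{\lambda\xi_bh}{\varepsilon}\int_0^\beta Q=\theta.$$
The mean outside the districts is also $\theta$. We have $|Z_i-\theta|\le3Q(U_b)$ in district $b$, and $|Z_i-\theta|\le2$ elsewhere. This gives the tail bound.

Sets at distance at least $m$ are independent. Now let $U,V$ be disjoint with $|U|\le2$. With probability at least $1-2\beta$, no district meeting $U$ is shocked, and given this event the observations in $U$ and $V$ are independent. Their mixing coefficient is thus at most $6\beta$. Since $\beta\le a(r)$ for $r<m$, Assumption 3 holds.

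The matrix $\Sigma-\operatorname{diag}(\sigma_i^2)$ has at most $m^d$ nonzero entries in each row, each of order $\omega+\beta+N^{-1}=O(\omega)$. By (C.3), its operator norm tends to zero. Assumptions 2 and 5 follow. Since $\xi\in\Xi_n$,
$$J_n=N^{-1}\sum_i\sigma_i^{-2}+o(1)\to J,\qquad N\operatorname{Var}\bar Z_n=N^{-1}\sum_i\sigma_i^2+o(1)\to1.$$
Theorem 1 gives the CLT for the sample mean.

**4. The mixture experiment.** Draw $\xi$ uniformly from $\{-1,1\}^k$. Let $\bar P_h$ be the resulting joint law of the data and the shock indicators. The variance of $\sum_b\xi_b|\Lambda_b|$ is at most $Nm^d=o(N^{3/2})$, so $P(\xi\in\Xi_n)\to1$.

Suppose an estimator is regular as in (b), with limit law $\mathcal L$. Convergence along every sequence of elements of $\Xi_n$ implies uniform convergence over $\Xi_n$. Hence $\sqrt N\hat\theta_n-h\Rightarrow\mathcal L$ under $\bar P_h$ for each $|h|\le\varepsilon$.

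In a shocked district, $\xi_b$ affects the data only through $\zeta_b$. After averaging over $\xi_b$, the sign $\zeta_b$ is symmetric, whatever $h$ is. Shocked districts therefore drop out of the likelihood ratio. With $O$ the set of sites outside the shocked districts,
$$\frac{d\bar P_h}{d\bar P_0}=\prod_{i\in O}\big(1+c_ihZ_i/\sqrt N\big).$$

Under $\bar P_0$, given $\xi$ and the shock indicators, the $Z_i$ with $i\in O$ are independent, bounded and symmetric. Also $N^{-1}\sum_{i\in O}c_i^2Z_i^2\to1$ in probability. Lindeberg's theorem and a Taylor expansion give
$$\log\frac{d\bar P_h}{d\bar P_0}=h\bar\Delta_n-\frac{h^2}2+o_p(1),\qquad\bar\Delta_n=N^{-1/2}\sum_{i\in O}c_iZ_i\Rightarrow\mathcal N(0,1).$$

**5. Proof of (b).** We repeat the standard proof of the convolution theorem, since $h$ is confined to an interval. Along a subsequence, $(\sqrt N\hat\theta_n,\bar\Delta_n)\Rightarrow(X,\Delta)$ under $\bar P_0$. By Le Cam's third lemma, the characteristic function of $\mathcal L$ satisfies
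$$\varphi(x)=E\exp\{\mathrm ix(X-h)+h\Delta-h^2/2\},\qquad|h|\le\varepsilon.$$
The right side is entire in $h$, because $\Delta$ is normal. The identity therefore holds at $h=-\mathrm ix$, which gives
$$\varphi(x)=e^{-x^2/2}\,Ee^{\mathrm ix(X-\Delta)}.$$
This proves (b). An estimator attaining $J_n^{-1}$ at all the arrays would have $\mathcal L=\mathcal N(0,1/J)$, which is impossible for $J>1$. ∎

### Proof of Corollary 1

For $m\ge1$ we always have $\pi_n(K,m)\le CKm^d/N$. The function $\gamma$ is nonincreasing and $\sum_r(r+1)^{d-1}\gamma(r)<\infty$, so $m^d\gamma(m)\to0$. Hence $\sqrt N\gamma(\lceil\delta N^{1/(2d)}\rceil)\to0$ for each $\delta>0$. Letting $\delta\to0$ slowly proves the first claim.

If the diameter is $O(N^{1/d})$, then $C\max(1,N/m^d)$ balls of radius $m$ cover $D_n$. Assign each site to one of them and keep the $K$ fullest. This gives $\pi_n(K,m)\ge c\min(1,Km^d/N)$. Condition 1 is then equivalent to the existence of $m_n$ with $\sqrt N\gamma(m_n)\to0$ and $H_nm_n^d=o(N)$.

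Here $\gamma(m)$ is proportional to $a(m)^{1-1/\nu}$. In case (a), the first requirement is $m_n/N^{1/(2\tau(1-1/\nu))}\to\infty$. In case (b), it forces $m_n$ to be at least a multiple of $\log N$, and a large multiple suffices. In case (c), a constant suffices. ∎
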